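# On choosing the winners of a higher-order Lotka-Volterra model: global stabilization by non-additive interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order interactions (HOIs) can change which species of a Lotka-Volterra community survive. We ask which outcomes can be made globally stable when the pairwise coefficients are fixed and only non-additive HOIs, that is, products of the densities of two different species, may be added. We consider $n\ge3$ self-limiting species with positive intrinsic rates, pairwise interactions of any sign, and nonzero invasion rates at the monocultures. We prove that globally stable coexistence of all species can be achieved if and only if every monoculture can be invaded by some other species. Under this condition, an explicit competitive tensor makes any prescribed set of at least three species the winners from every positive initial state. With HOIs of both signs, we can also prescribe the positive equilibrium, provided that the mean pairwise growth rate there is nonnegative. This bound cannot be lowered. We further determine when a single species can be made the global winner.

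**Index Terms.** Lotka-Volterra model, higher-order interactions, tensor, global stabilization, invasion, heteroclinic cycle.

## I. Introduction

In the classical Lotka-Volterra model, the fate of a community is fixed by the intrinsic rates and the pairwise coefficients, and coexistence can fail in many ways [1]. There may be no positive equilibrium, one species may exclude all others [2], or the orbits may approach a heteroclinic cycle on the boundary [3].

Field data show that the effects of different species on a focal species are often non-additive [4]. This has led to Lotka-Volterra models with HOIs [5]. Cui, Zhao, Zhang, Jardón-Kojakhmetov and Cao [6] study such a model with tensor methods in the cooperative, two-faction and purely competitive cases. In one simulation they change the winners by changing only higher-order coefficients, and they suggest that HOIs may be easier to adjust than pairwise interactions. Their observation leads to the question of this paper: *given the pairwise community, which winners can be enforced from all positive initial states by non-additive interactions alone?*

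Earlier answers are local, numerical, or restricted to special coefficients. Singh and Baruah [7] use a three-species analysis and simulations to show that HOIs which intensify competition can promote coexistence. Gibbs et al. [8] constrain HOIs so that given densities form an equilibrium, and find that it need not be stable. Rojas La Luz, Craciun and Yu [9] obtain sufficient conditions for global stability from complex balancing. Zhao et al. [10] study winner selection under uniform inhibition.

The closest result is due to Çelik, Isoldi, Portakal and Zucal [11, Theorem 4.2]. They show that any pairwise model, with intrinsic rates of any sign, acquires a *locally* stable positive equilibrium when suitable quadratic and cubic terms are added. A global result must also remove every competing attractor. This is difficult with non-additive terms, because they vanish when only one species is present.

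We work with $n\ge3$ self-limiting species, positive intrinsic rates and nonzero invasion rates, and we allow the focal species to be one of the two factors in an HOI. Our contributions are the following.

1. Globally stable coexistence is achievable if and only if every monoculture is invadable. In that case any set of at least three species can be made the winners by competitive HOIs (Theorem 1 and Corollary 1).
2. A single species can be made the global winner if and only if its monoculture is the only one that is not invadable (Theorem 2).
3. If every monoculture is invadable, HOIs of both signs can globally stabilize any positive state at which the mean pairwise growth rate is nonnegative (Theorem 3). In particular, a positive equilibrium of the pairwise model can then be globally stabilized without being moved.

Three classical ideas enter the proofs: time averages of growth rates [1], convexity in logarithmic coordinates as in matrix scaling [12], and the max-min Lyapunov function of consensus theory [13]. The main new step is Lemma 3, which rules out trapping near the coordinate axes. No theorem of [6] is used.

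*Notation:* We write $[n]=\{1,\dots,n\}$. The vector of ones is $\mathbf 1$, the maximum norm is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$. For a tensor $B=(b_{ijk})$, we set $(Bx^2)_i=\sum_{j,k}b_{ijk}x_jx_k$. The right derivative in time is $D^+$. A solution is *positive* if all its components are. "Eventually" means for all sufficiently large times; the waiting time may depend on the solution and on all parameters.

## II. Non-additive higher-order Lotka-Volterra model

We study the model of [6],
$$
\dot x_i=r_ix_i\big(1+(Ax)_i+(Bx^2)_i\big),\qquad i\in[n]. \tag{1}
$$
Unless stated otherwise, we assume
$$
n\ge3,\qquad r_j>0,\qquad a_{jj}<0,\qquad a_{ij}\ne a_{jj}\quad(i\ne j).
$$
The off-diagonal entries of $A$ may have any sign.

We call $B$ *non-additive* if $b_{ijj}=0$ for all $i,j$. An excluded term $b_{ijj}x_j^2$ depends on one density only, so it is a nonlinear additive effect; see [14] for this distinction. We call $B$ *competitive* if all its entries are nonpositive.

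An equilibrium is *globally stable* if it is Lyapunov stable and attracts every positive solution. Its *winners* are the species with positive density.

The *monoculture* $E_j$ is the state with $x_j=K_j:=-1/a_{jj}$ and all other densities zero. For non-additive $B$ it is an equilibrium. The invasion rate of species $i\ne j$ at $E_j$ is
$$
r_i(1+a_{ij}K_j)=r_iK_j(a_{ij}-a_{jj})\neq0 .
$$
We call $E_j$ *invadable* if $a_{ij}>a_{jj}$ for some $i\ne j$.

**Lemma 1.** Let $B$ be non-additive. If $E_j$ is not invadable, it is locally asymptotically stable. If it is invadable, no positive solution converges to it.

*Proof.* With species $j$ listed first, the Jacobian at $E_j$ is triangular. Its eigenvalues are $-r_j$ and the invasion rates. This gives the first statement. If species $i$ has a positive invasion rate, then $x_i$ increases along positive solutions near $E_j$, which gives the second. ∎

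The same proof applies to smooth HOIs of any order that vanish on the coordinate axes. We will show that Lemma 1 describes the only obstruction to coexistence.

## III. High-gain approach

### A. A family of tensors

Let $e$ range over the two-element subsets of $[n]$, and put $x^{\{i,k\}}=x_ix_k$. Define
$$
P(x)=\sum_e x^e,\qquad z_i(x)=\sum_{e\ni i}x^e=x_i\sum_{k\ne i}x_k .
$$
Then $\sum_iz_i=2P$, and $\dot P=\sum_i z_i\,\dot x_i/x_i$ along positive solutions. All our constructions have the form
$$
\dot x_i=r_ix_i\Big(G_i(x)-\frac{\kappa}{p_i}h_i(x)\Big), \tag{2}
$$
where
$$
G_i(x)=1+(Ax)_i+\beta_iP(x),\qquad h_i(x)=\sum_e h_{ie}x^e .
$$
Here $\kappa\ge1$ is a gain, while $p_i\ge1$, $\beta_i$ and $h_{ie}$ are fixed. System (2) is an instance of (1) with a non-additive tensor.

Let $J$ be a nonempty set of species whose monocultures are invadable. Put
$$
\alpha=\max_{i,j}|a_{ij}|,\qquad
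\eta=\frac1{100\,\alpha}\,\min_{j\in J}\,\max_{i\ne j}\,(a_{ij}-a_{jj})\in\big(0,\tfrac1{50}\big].
$$
We call $p$ *$J$-admissible* if its entries are pairwise distinct and lie in $[1,1+\eta]$. We call $h$ *$J$-balanced* if, for every $j\in J$ and every pair $e=\{i,j\}$,
$$
h_{je}\ge0,\qquad h_{ie}\le h_{je},\qquad h_{ke}\le\tfrac34h_{je}\quad(k\notin e). \tag{3}
$$
In particular, $h_{ie}=h_{je}$ when $e=\{i,j\}\subseteq J$.

We use the variables
$$
\epsilon=\kappa^{-1/2},\qquad y=x/\epsilon,\qquad \rho_i=r_i/p_i,\qquad v_i=\rho_i^{-1}\log y_i,
$$
in which (2) becomes
$$
\dot v_i=\Gamma_i(y):=p_iG_i(\epsilon y)-h_i(y). \tag{4}
$$
A *leader* at time $t$ is a species that maximizes $v_i(t)$.

Below, $C$ and $c$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$, never depend on $\kappa$ or on the solution.

We have $\Gamma_i(y)\ge\frac12$ for all $i$ whenever $\|y\|\le c$. Hence there is a constant $L$, independent of $\kappa$, such that every positive solution defined for all $t\ge0$ eventually satisfies
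$$
\max_i v_i\ge-L. \tag{5}
$$

### B. Escape from the coordinate axes

The next lemma expresses a dichotomy. If a resident is abundant, some invader outgrows it. If it is scarce, any two other species outgrow it jointly.

**Lemma 2.** Let $p$ be $J$-admissible, $j\in J$ and $\xi\ge0$. Put $\phi_i=p_i(1+a_{ij}\xi)$. Then there are distinct $i,k\ne j$ such that
$$
\phi_i-\phi_j\ge2\eta\qquad\text{or}\qquad \phi_i+\phi_k-\tfrac74\phi_j\ge2\eta .
$$

*Proof.* If $\alpha\xi\ge\frac1{30}$, choose $i$ with $a_{ij}-a_{jj}\ge100\alpha\eta$. Then
$$
\phi_i-\phi_j\ge100\alpha\eta\xi-\eta-2\eta\alpha\xi=\eta(98\alpha\xi-1)\ge2\eta .
$$
If $\alpha\xi<\frac1{30}$, any distinct $i,k\ne j$ give
$$
\phi_i+\phi_k-\tfrac74\phi_j\ge2\cdot\tfrac{29}{30}-\tfrac74\cdot\tfrac{51}{50}\cdot\tfrac{31}{30}>0.08>2\eta .\qquad∎
$$

A bound on $P(y)$ still allows one species to be very abundant while the others are rare, and allows the abundant species to change forever. The following lemma excludes both behaviors.

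**Lemma 3.** Let $p$ be $J$-admissible, let $h$ be $J$-balanced, and let $M\ge1$. There are $\Lambda\ge1$ and $\kappa_0$ such that the following holds for all $\kappa\ge\kappa_0$. Suppose that a bounded positive solution of (2) eventually satisfies $P(y)\le M$ and eventually has all its leaders in $J$. Then it eventually satisfies $\|y\|\le\Lambda$.

*Proof.* We consider only times after which the hypotheses and (5) hold. At each time, rank the species so that $v_{(1)}\ge v_{(2)}\ge\cdots$, breaking ties in any way. Define
$$
\Phi=\tfrac74v_{(1)}-v_{(2)}-v_{(3)} .
$$
The bound on $P(y)$ gives $\rho_iv_i+\rho_kv_k\le\log M$ for $i\ne k$. With $d=\max\{-v_{(3)},0\}$, it follows that $v_{(2)}\le C$ and $v_{(1)}\le C(1+d)$. Hence
$$
\tfrac74v_{(1)}-C\le\Phi\le C(1+d). \tag{6}
$$
Also $v_{(3)}\le C-d$. Therefore, whenever $\Phi\ge0$,
$$
y_k\le C\ \text{ if $k$ has rank at least 2},\qquad
y_k\le C\exp(-c\Phi)\ \text{ if $k$ has rank at least 3}. \tag{7}
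$$
If $j$ is a leader, (7) gives $y^e\le C\exp(-c\Phi)$ for every pair $e$ not containing $j$. Applying (3) to the pairs containing $j$, we obtain, for all distinct $i,k\ne j$,
$$
\begin{aligned}
h_i(y)&\le h_j(y)+C\exp(-c\Phi),\\
h_i(y)+h_k(y)&\le\tfrac74h_j(y)+C\exp(-c\Phi).
\end{aligned} \tag{8}
$$

For $\Phi_0>0$, (6) provides $\Lambda=\Lambda(\Phi_0)\ge1$ such that $\Phi\le\Phi_0$ implies $\|y\|\le\Lambda$. Each error term below is at most
$$
\zeta=C\big(\exp(-c\Phi_0)+\epsilon\Lambda\big),
$$
with $C,c$ independent of $\Phi_0$. We choose first $\Phi_0$ and then $\kappa_0$ so large that
$$
\zeta<\min_{i\ne j}|p_i-p_j|\le\eta\qquad\text{for all }\kappa\ge\kappa_0. \tag{9}
$$

*Step 1: once $\Phi\le\Phi_0$, this inequality persists.* At any time, $D^+\Phi=\frac74\dot v_j-\dot v_i-\dot v_k$, where $j,i,k$ are the first three species of a suitable ranking. If $\Phi=\Phi_0$, then $G(x)=\mathbf 1+O(\epsilon\Lambda)$. By (4) and (8),
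$$
D^+\Phi\le\tfrac74p_j-p_i-p_k+\zeta\le-\tfrac15+\zeta<0 .
$$
Thus the lemma holds if the solution ever reaches $\{\Phi\le\Phi_0\}$. Suppose from now on that $\Phi>\Phi_0$ at all times under consideration. We derive a contradiction.

*Step 2: some species is eventually always a leader.* Suppose that $i\ne j$ are both leaders at time $t$. By (7), $\|y\|\le C$, and $y^e\le C\exp(-c\Phi_0)$ for every $e\ne\{i,j\}$. Since $i,j\in J$, the monomial $y_iy_j$ has the same coefficient in $h_i$ and $h_j$. Hence
$$
|\dot v_i-\dot v_j-(p_i-p_j)|\le\zeta .
$$
By (9), among tied leaders the one with the largest $p_i$ has strictly the largest $\dot v_i$.

Let $\pi(t)$ be the largest $p_i$ among the leaders at time $t$. We have just shown that $\pi=\pi(t)$ immediately after $t$. Immediately before $t$, all leaders are among the leaders at $t$ by continuity, so $\pi\le\pi(t)$ there. Thus $\pi$ is nondecreasing. It takes finitely many values, so some $j\in J$ is a leader at all late times.

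*Step 3: no species can remain a leader.* For this $j$, (7) gives $G_i(x)=1+a_{ij}x_j+O(\epsilon)$ for all $i$ at late times. The functions $x_j$ and $h_i(y)$ are bounded in time. Choose intervals $[t_0,T_m]$, with $t_0$ late and $T_m\to\infty$, on which their averages converge to limits $\xi\ge0$ and $\bar h_i$.

Every $v_i$ is bounded above, and $v_j$ is also bounded below by (5). Averaging (4) therefore gives, in the notation of Lemma 2,
$$
\bar h_j\le\phi_j+C\epsilon,\qquad \bar h_i\ge\phi_i-C\epsilon\quad(i\ne j).
$$
Combining these with the averages of (8), we find
$$
\phi_i-\phi_j\le\zeta,\qquad \phi_i+\phi_k-\tfrac74\phi_j\le\zeta
$$
for all distinct $i,k\ne j$. Since $\zeta<\eta$, this contradicts Lemma 2. ∎

## IV. Competitive HOIs: choosing the winners

In this section $\beta=0$ and all $h_{ie}\ge0$, so the tensors are competitive.

### A. Three or more winners

**Theorem 1.** Suppose that every monoculture is invadable. Let $W\subseteq[n]$ have at least three elements, and let $p$ be $[n]$-admissible. Define a competitive non-additive tensor by $(Bx^2)_i=-\kappa h_i(x)/p_i$, where
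$$
h_i=z_i\quad(i\in W),\qquad h_i=z_i+\tfrac34(P-z_i)\quad(i\notin W).
$$
For all sufficiently large $\kappa$, system (1) has a globally stable equilibrium whose set of winners is exactly $W$. The Jacobian at this equilibrium is Hurwitz.

*Proof.* The map $h$ is $[n]$-balanced, and $h_i\ge z_i$ for all $i$.

*Step 1: upper bounds.* If $\kappa\ge2\alpha^2$ and $x_i\ge K_i\ge1/\alpha$, then
$$
\frac{\dot x_i}{r_ix_i}\le1+a_{ii}x_i+\sum_{k\ne i}\Big(\alpha-\frac{\kappa x_i}2\Big)x_k\le1+a_{ii}x_i . \tag{10}
$$
So every positive solution is bounded, and eventually $x_i\le2K_i$ for all $i$. From then on,
$$
\frac{d}{dt}P(y)=\sum_i\rho_iz_i(y)\Gamma_i(y)\le CP(y)-\sum_i\rho_iz_i(y)^2\le CP(y)-cP(y)^2 . \tag{11}
$$
Thus eventually $P(y)\le M$, with $M$ independent of $\kappa$ and of the solution. By Lemma 3, eventually $\|y\|\le\Lambda$. On this set, $\Gamma_i=p_i-h_i(y)+O(\epsilon)$.

*Step 2: the species in $W$ persist and the others die out.* For $i\in W$ and large $\kappa$, we have $\Gamma_i\ge\frac12-n\Lambda y_i$. Hence
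$$
\liminf_{t\to\infty}y_i\ge\lambda:=\frac1{2n\Lambda}.
$$
Fix a three-element set $W_0\subseteq W$ and let $\ell\notin W$. Then $h_\ell\ge\frac34P\ge\frac38\sum_{i\in W_0}h_i$. For large $\kappa$ and $\|y\|\le\Lambda$, this gives
$$
\Gamma_\ell-\tfrac38\sum_{i\in W_0}\Gamma_i\le\tfrac{51}{50}-\tfrac98+C\epsilon\le-\tfrac1{10}. \tag{12}
$$
The functions $v_i$ with $i\in W_0$ are bounded, so $v_\ell\to-\infty$. Consequently, the $\omega$-limit set of every positive solution lies in
$$
\mathcal B=\{y:\ \lambda\le y_i\le\Lambda\ (i\in W),\ \ y_\ell=0\ (\ell\notin W)\}.
$$

*Step 3: convergence.* On the face containing $\mathcal B$, use the coordinates $u_i=\log y_i$, $i\in W$. In these coordinates $\mathcal B$ is convex and $\dot u_i=\rho_i\Gamma_i$. For $w\in\mathbb R^W$, we have
$$
\sum_{\{i,k\}\subseteq W}(w_i+w_k)^2=(|W|-2)|w|^2+\Big(\sum_i w_i\Big)^2\ge|w|^2 .
$$
Therefore, on $\mathcal B$ and for large $\kappa$,
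$$
w^\top\frac{\partial\Gamma}{\partial u}\,w=-\sum_{\{i,k\}\subseteq W}y_iy_k(w_i+w_k)^2+O(\epsilon)|w|^2\le-\tfrac12\lambda^2|w|^2 . \tag{13}
$$
Two solutions that stay in $\mathcal B$ thus approach each other at a uniform exponential rate in the norm $(\sum_i w_i^2/\rho_i)^{1/2}$.

The union of the $\omega$-limit sets of two positive solutions is a compact subset of $\mathcal B$ that the flow maps onto itself. Its diameter must therefore be zero. Hence all positive solutions converge to one equilibrium in $\mathcal B$.

The Jacobian there is block triangular. The block of the winners is Hurwitz by (13). The remaining eigenvalues are $\rho_\ell\Gamma_\ell$, $\ell\notin W$. They are negative by (12), because $\Gamma_i=0$ for $i\in W$. ∎

**Corollary 1.** The following statements are equivalent.

- (a) Every monoculture is invadable, that is, $\max_{i\ne j}a_{ij}>a_{jj}$ for all $j$.
- (b) For some non-additive $B$, no positive solution of (1) converges to a monoculture.
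- (c) For some competitive non-additive $B$, system (1) has a globally stable positive equilibrium.

*Proof.* Theorem 1 with $W=[n]$ gives (a)⇒(c). The implication (c)⇒(b) is immediate, and Lemma 1 gives (b)⇒(a). ∎

**Remark 1.** For $W=[n]$, the added term is $-(\kappa/p_i)\,x_i\sum_{k\ne i}x_k$. The presence of other species thus strengthens each species' self-limitation, a mechanism of the kind explored in [7]. Condition (a) does not involve $r$, although the required gain may.

Condition (a) holds for every cooperative $A$. It also holds for every two-faction $A$ in the sense of [6] with at least two species per faction, since each monoculture is invaded by an ally. The HOIs of Theorem 1 do not follow the sign pattern of the factions.

### B. A single winner

**Theorem 2.** There is a non-additive $B$ for which $E_j$ is globally stable if and only if $E_j$ is the only monoculture that is not invadable. In that case $B$ can be chosen competitive.

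*Proof.* Necessity follows from Lemma 1. For sufficiency, relabel so that $j=1$, and put $J=\{2,\dots,n\}$. Take a $J$-admissible $p$ and
$$
h_1=0,\qquad h_i=z_i\quad(i\in J).
$$
This $h$ is $J$-balanced. Let $\kappa$ be large and consider a positive solution.

By (10), the densities $x_i$ with $i\in J$ are bounded and eventually at most $2K_i$. Comparison with a logistic equation then shows that $x_1$ is bounded and eventually at most $C$. Since $\sum_{i\in J}z_i\ge P$, estimate (11) holds with the sum of squares restricted to $J$. So eventually $P(y)\le M$.

Species 1 is a leader at arbitrarily late times. Otherwise Lemma 3 would eventually give $\|y\|\le\Lambda$, and hence $\dot v_1\ge\frac12$, which contradicts boundedness. By (5), we therefore have $y_1\ge\lambda_1:=\exp(-\rho_1L)$ at some late time.

As long as $y_1\ge\lambda_1$, we have $y_k\le M/\lambda_1$ for $k\ne1$, and thus
$$
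G_i(x)=1+a_{i1}x_1+O(\epsilon)\qquad\text{for all } i .
$$
In particular $\dot y_1>0$ when $y_1=\lambda_1$, so the inequality $y_1\ge\lambda_1$ persists. Logistic comparison now gives $x_1=K_1+O(\epsilon)$ eventually. For $k\ne1$, we then have
$$
\frac{\dot x_k}{r_kx_k}\le G_k(x)\le K_1(a_{k1}-a_{11})+C\epsilon\le-c .
$$
Hence $x_k\to0$ for $k\neq1$, and $x_1\to K_1$. Stability follows from Lemma 1. ∎

**Remark 2.** Under Zeeman's hierarchy conditions [2], $E_1$ is the only monoculture that is not invadable. Theorem 17 of [6] (arXiv version) states that species 1 then wins for *every* competitive $B$. Some restriction on $B$ is needed there, already for two species. The system
$$
\dot x_1=x_1\big(1-x_1-\tfrac12x_2-\tfrac92x_1x_2\big),\qquad \dot x_2=x_2(1-2x_1-x_2)
$$
satisfies those conditions and has the positive equilibria $(\frac13,\frac13)$ and $(\frac16,\frac23)$.

**Remark 3.** Theorem 1 does not extend to $|W|=2$. Suppose that $a_{21}<a_{11}$ and $a_{12}<a_{22}$. This is compatible with condition (a) when a third species invades both. For a competitive non-additive $B$, at any equilibrium with winners $\{1,2\}$, the winners' block of the Jacobian has determinant
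$$
r_1r_2\big[(1+a_{12}x_2)(1+a_{21}x_1)-(1+a_{22}x_2)(1+a_{11}x_1)\big].
$$
The equilibrium equations and the assumed inequalities give $0<1+a_{12}x_2<1+a_{22}x_2$ and $0<1+a_{21}x_1<1+a_{11}x_1$. The determinant is negative, so the equilibrium is unstable.

## V. HOIs of both signs: choosing the equilibrium

The winners in Theorem 1 have densities of order $\kappa^{-1/2}$. We now show that low density can be avoided when facilitative HOIs are allowed. For a positive vector $x^*$, define the *mean pairwise growth rate*
$$
\gamma(x^*)=\frac1n\sum_ir_i\big(1+(Ax^*)_i\big).
$$

**Theorem 3.** Let $x^*$ be a positive vector.

- (a) Suppose that $\gamma(x^*)\ge0$. Then some non-additive $B$ makes $x^*$ a globally stable equilibrium of (1) if and only if every monoculture is invadable.
- (b) Suppose that $r_i(1+(Ax^*)_i)=-\nu$ for all $i$, with $\nu>0$. Then no tensor $B$ makes $x^*$ a globally stable equilibrium of (1).

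*Proof of (a).* Necessity follows from Lemma 1. For sufficiency, we rescale each $x_i$ by $x_i^*$. This preserves $\gamma$, invadability and non-additivity, so we may assume $x^*=\mathbf 1$.

Let $N=\binom n2$. In (2), take an $[n]$-admissible $p$ and
$$
\beta_i=-\frac{1+(A\mathbf 1)_i}{N},\qquad
h_i=z_i-\sum_k\omega_kz_k,\qquad \omega_k=\frac{\rho_k}{\sum_l\rho_l}.
$$
Then $G(\mathbf 1)=h(\mathbf 1)=0$, so $\mathbf 1$ is an equilibrium. For $e=\{i,j\}$ and $k\notin e$, we have $h_{ie}=h_{je}=1-\omega_i-\omega_j>0$ and $h_{ke}<0$. Hence $h$ is $[n]$-balanced. Moreover,
$$
\sum_i\rho_ih_i=0,\qquad \sum_i\rho_iz_ih_i=\sum_i\rho_ih_i^2 . \tag{14}
$$
In this proof, put
$$
u_i=\log x_i,\qquad \bar u=\frac1n\sum_iu_i,\qquad \tau=\exp\bar u,\qquad \Delta=\max_iu_i-\min_iu_i .
$$
Then $\dot u_i=r_iG_i(x)-\kappa\rho_ih_i(x)$.

*Step 1: the mean.* Let $\bar r=\frac1n\sum_ir_i$. By (14),
$$
\dot{\bar u}=\bar r+\tfrac1n\,r^\top Ax-\gamma P(x)/N . \tag{15}
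$$
At $x=\tau\mathbf 1$, the right side equals $(1-\tau)(\bar r+\gamma\tau)$. For $\Delta\le1$, we have $x_i=\tau(1+O(\Delta))$ and $P(x)/N=\tau^2(1+O(\Delta))$. Since $\gamma\ge0$, there is a constant $C_1\ge1$ such that
$$
\Big|\frac{\dot{\bar u}}{\bar r+\gamma\tau}-(1-\tau)\Big|\le C_1\tau\Delta\qquad(\Delta\le1). \tag{16}
$$
Fix $\delta=1/(4C_1)$. For $\Delta\le\delta$, (16) gives
$$
\dot{\bar u}\ge\bar r/3\ \text{ if }\tau\le\tfrac12,\qquad \dot{\bar u}\le-\bar r/3\ \text{ if }\tau\ge2 . \tag{17}
$$

*Step 2: the spread.* For $i\ne k$,
$$
z_i-z_k=(x_i-x_k)\sum_{l\ne i,k}x_l ,
$$
so the $z_i$ are ordered like the $x_i$. Let $x_j$ be a largest and $x_m$ a smallest density, with $j\ne m$. Since $n\ge3$, the sum $\sum_{l\ne j,m}x_l$ is at least the second largest density. Therefore $z_j-z_m\ge(1-\exp(-\Delta))P/N$. From $h_i=\sum_k\omega_k(z_i-z_k)$, we obtain
$$
h_j\ge cP\min\{\Delta,1\},\qquad h_m\le-cP\min\{\Delta,1\}. \tag{18}
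$$
It follows that
$$
D^+\Delta\le C\|G(x)\|-c\kappa P(x)\min\{\Delta,1\}. \tag{19}
$$

*Step 3: boundedness.* Let $U=\max\{u_1,\dots,u_n,\ \bar u+\delta/n\}$, and suppose that $U\ge0$.

If $U=u_j$, then $\Delta\ge\delta/n$, and $x_k\le x_jx_k\le P(x)$ for $k\ne j$. By (18), for large $\kappa$,
$$
\dot u_j\le r_j(1+a_{jj}x_j)+(C-c\kappa)P(x)\le r_j(1+a_{jj}x_j).
$$
If $U=\bar u+\delta/n$, then every $u_i$ lies between $\bar u-(n-1)\delta/n$ and $\bar u+\delta/n$. So $\Delta\le\delta$, and (17) applies.

Together these show that $D^+U\le-c$ whenever $U\ge C$. Every positive solution is therefore bounded, and eventually $\|x\|\le C$ and $\|G(x)\|\le C$. In Step 4 we consider only such late times.

*Step 4: every positive solution enters a narrow cone.* Let
$$
\mathcal C=\{\Delta\le\delta,\ \ \kappa\tau^2\ge M_0\}.
$$
The inequality of arithmetic and geometric means gives $P(x)\ge N\tau^2$. By (19), we can fix $M_0$, independently of $\kappa$, so that $D^+\Delta<0$ at the points of $\mathcal C$ with $\Delta=\delta$. For $\kappa\ge4M_0$, (17) gives $\dot{\bar u}>0$ at the points of $\mathcal C$ with $\kappa\tau^2=M_0$. So a solution that enters $\mathcal C$ stays there.

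Suppose that a solution never enters $\mathcal C$. Then $\Delta\le\delta$ implies
$$
P(y)=\kappa P(x)\le N\exp(2\delta)\,\kappa\tau^2<M_1:=N\exp(2\delta)M_0 .
$$
Whenever $P(y)\ge M_1$, we thus have $\Delta>\delta$. By (14) and (18), at such times
$$
\frac{d}{dt}P(y)\le CP(y)-\sum_i\rho_ih_i(y)^2\le CP(y)-cP(y)^2 .
$$
Hence eventually $P(y)\le M$, with $M$ independent of $\kappa$. Lemma 3 gives $\|x\|\le\epsilon\Lambda$ eventually. For large $\kappa$, (15) then gives $\dot{\bar u}\ge\bar r/2$ at all late times, which contradicts boundedness.

*Step 5: convergence.* By Step 4 and (17), every positive solution eventually stays in
$$
\mathcal K=\{\Delta\le\delta,\ \tfrac12\le\tau\le2\}.
$$
On $\mathcal K$ we have $\|G(x)\|\le C(|\bar u|+\Delta)$, because $G(\mathbf 1)=0$. By (16) and (19), there are constants $c_2,C_2>0$ such that, on $\mathcal K$,
$$
D^+|\bar u|\le-c_2|\bar u|+C_2\Delta,\qquad
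D^+\Delta\le C_2(|\bar u|+\Delta)-c_2\kappa\Delta .
$$
For large $\kappa$, the function $V=|\bar u|+\frac{c_2}{2C_2}\Delta$ therefore satisfies $D^+V\le-\frac{c_2}2V$ on $\mathcal K$. Now $V$ is a norm in $u$, and $\mathcal K$ is a neighborhood of $\mathbf 1$. So $\mathbf 1$ is locally exponentially stable and attracts every positive solution. ∎

*Proof of (b).* If $x^*$ is an equilibrium, then $r_i(B(x^*)^2)_i=\nu$ for all $i$. Put $s=\sum_ix_i$, $\theta=x/s$ and $q=1/s$. After the vector field is divided by $s^2$, system (1) becomes
$$
\theta_i'=\theta_i(F_i-\theta^\top F),\qquad q'=-q\,\theta^\top F,
$$
where $F_i=r_i\big(q^2+q(A\theta)_i+(B\theta^2)_i\big)$ and $\sum_i\theta_i=1$.

Let $s^*=\sum_ix_i^*$. At $(\theta,q)=(x^*/s^*,0)$, all $F_i$ equal $\nu/(s^*)^2$, so this point is an equilibrium. The coordinate $q$ is a left eigenvector of the linearization there, with eigenvalue $-\nu/(s^*)^2<0$. Hence the stable subspace is not contained in $\{q=0\}$. The local stable manifold is tangent to this subspace, so it contains a point with $q>0$ and positive $\theta$. The corresponding positive solution of (1) is unbounded. ∎

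**Remark 4.** If the pairwise model has a positive equilibrium $x^*$, then $\gamma(x^*)=0$. Provided that every monoculture is invadable, Theorem 3(a) makes $x^*$ globally stable, however unstable it was. In this case $\beta=0$, and the net effect of the HOIs vanishes along the whole ray through $x^*$.

## VI. Examples

**Example 1 (cyclic competition).** Consider the May-Leonard system [3] with $r=\mathbf 1$ and
$$
A=-\begin{pmatrix}1&\frac12&2\\ 2&1&\frac12\\ \frac12&2&1\end{pmatrix}.
$$
Its positive equilibrium $\frac27\mathbf 1$ is unstable, and the heteroclinic cycle through the three monocultures is attracting. Every monoculture is invadable, and $\eta=\frac1{400}$.

By Theorem 1, the terms $-\kappa z_i/p_i$ with $p=(1,\,1.001,\,1.002)$ produce globally stable coexistence for all large $\kappa$. By Theorem 3, the state $\tau\mathbf 1$ can be made globally stable by a non-additive tensor if and only if $0<\tau\le\frac27$. Since $\gamma(\tau\mathbf 1)=1-\frac72\tau$, the bound $0$ in Theorem 3(a) cannot be replaced by any negative number.

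This example also shows that the $p_i$ cannot all be equal. If $p=\mathbf 1$, the HOIs cancel in $\frac{d}{dt}\log(x_i/x_j)$ on each two-species face, so the cycle survives for every $\kappa$. Such a cycle is asymptotically stable when the product of its contracting rates exceeds the product of its expanding rates [15]. Here these products are $1$ and $\frac18$, for every $\kappa$.

For the same reason, tensors supported on three distinct indices cannot remove this attractor, since they vanish on the two-species faces. The terms $b_{iik}x_ix_k$ therefore cannot be dispensed with in general.

**Example 2 (random competition).** Let the $-a_{ij}$ be independent and uniform on $[0,10]$, the range used in the simulations of [6]. The monoculture $E_j$ fails to be invadable exactly when $a_{jj}$ is the largest entry of its column. These events are independent, and each has probability $1/n$. By Corollary 1, globally stable coexistence is achievable by non-additive HOIs with probability exactly
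$$
\Big(1-\frac1n\Big)^n\longrightarrow\frac1{\mathrm e}.
$$

In contrast, the pairwise model has a positive equilibrium with probability $2^{1-n}$, by a known symmetry argument (compare [16]). Such an equilibrium exists when the line $\{x: Ax\in\mathbb R\mathbf 1\}$ meets the open positive orthant. Reflecting a column of $A$ about its mean preserves the distribution and reverses one coordinate of this line. So the $2^{n-1}$ pairs of opposite orthants are equally likely.

## VII. Conclusion

For at least three self-limiting species with positive intrinsic rates and nonzero invasion rates, a monoculture that no species can invade is the only obstacle to globally stable coexistence through non-additive HOIs. When there is no such monoculture, competitive HOIs can select any set of at least three winners. HOIs of both signs can then select any positive equilibrium with nonnegative mean pairwise growth rate. We have also characterized when a single species can be made the global winner.

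Our constructions use a large gain, whose smallest possible value we have not determined. We have not classified the achievable winner sets of size two, nor the achievable equilibria with negative mean pairwise growth rate. Remark 3 and Theorem 3(b) show that further obstructions occur in both cases.
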